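# Generalized Proximity and Projection in $n\cdot\mathrm{poly}(\log\log(n/\epsilon))$ Time for Regular Distances and Mixed-norms of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sra computed generalized proximity operators (GPO) and generalized projections (GPP) for the $\ell_1$, $\ell_\infty$ and $\ell_{1,\infty}$-norms by bisection, with a stated cost of $O(n\log(1/\epsilon))$. We reduce the dependence on the accuracy exponentially for *regular* distance-like functions. Regularity is a scale-free bound on the third derivative, satisfied by $\ell_p^p$ functions, power Bregman divergences and the KL divergence. For every nested $\ell_p$-norm of fixed depth $D$, with arbitrary weights and exponents in $[1,\infty]$, we solve both problems deterministically in $O(n(\log\log(n/\epsilon))^{D+1})$ real operations. The bound involves no condition number. The exponent drops to 2 for $\ell_{1,\infty}$ and to 1 for $\ell_\infty$. It is also 1 for $\ell_1$ if derivatives can be inverted at unit cost. For deterministic black-box algorithms we prove that the bounds for $\ell_\infty$-GPO and $\ell_1$-GPP are optimal, and that without regularity $\Omega(n\log(n/\epsilon))$ evaluations are necessary.

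## 1 Introduction

We study the pair of problems considered by Sra [14]:

$$\min_{x}\ F(x,y)+\lambda\|x\|, \tag{GPO}$$

$$\min_{x}\ F(x,y)\quad\text{s.t.}\quad\|x\|\le\gamma. \tag{GPP}$$

Here $\lambda,\gamma>0$, $y\in\mathbb R^n$, and

$$F(x,y)=\sum\nolimits_{i=1}^n f_i(x_i,y_i). \tag{1.1}$$

Each $f_i(\cdot,y_i)$ is continuous, convex and nonnegative on an interval containing $0$ and $y_i$, and vanishes only at $y_i$. We write $h_i(t)=f_i(\operatorname{sgn}(y_i)t,y_i)$ for $0\le t\le|y_i|$.

**Definition 1** (Regularity). $F$ is *$K$-regular* at $y$ if every $h_i$ is $C^3$ on $(0,|y_i|)$, with $h_i''>0$ and

$$\min(t,|y_i|-t)\,|h_i'''(t)|\le K\,h_i''(t). \tag{1.2}$$

The second derivative may vanish or blow up at either end. The function $|x-y|^p$ and the Bregman divergence of $|x|^p$, for $p>1$, satisfy (1.2) with $K=|p-2|$. The KL divergence satisfies it with $K=1$. The condition survives rescaling and positive combinations, and different coordinates may use different functions. All three test functions of [14] are 3-regular.

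**Definition 2** (Nested norm, cf. [13]). Take a rooted tree whose leaves are the coordinates. Leaf $i$ has value $|x_i|$. An internal node $v$ takes a positively weighted $\ell_{p_v}$-norm of the values of its children, where $p_v\in[1,\infty]$. The value of the root is a *nested norm*, and the height of the tree is its *depth*.

Thus $\ell_p$ has depth 1 and $\ell_{p,q}$ has depth 2.

A feasible point has *accuracy $\epsilon$* if its objective value is within $\epsilon F(0,y)/n$ of the optimum. We charge unit cost for real arithmetic, comparisons, $\exp$, $\log$, and evaluations of $f_i$ and $f_i'$. Throughout, $0<\epsilon\le1$ and

$$L=\log_2\log_2(16n/\epsilon).$$

**Theorem 3.** *Let $F$ be $K$-regular at $y$, and let $\|\cdot\|$ be a nested norm of depth $D$. A deterministic algorithm solves (GPO) and (GPP) to accuracy $\epsilon$ in $O(nL^{D+1})$ operations.*

*The cost is $O(nL^D)$ if, for every leaf $i$, either its parent has exponent $\infty$, or its parent has exponent $1$ and $f_i'(\cdot,y_i)$ can be inverted at unit cost. The implied constants depend only on $K$ and $D$.*

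Unit-cost inversion is also used in [14] for the $\ell_1$-norm. The next theorem shows that the hypotheses of [14] alone do not permit such a speedup.

**Theorem 4.** *Let $4\mid n$ and let $n/\epsilon$ be sufficiently large. Consider a deterministic algorithm that solves $\ell_\infty$-GPO, or $\ell_1$-GPP, to accuracy $\epsilon$, and accesses $F$ by evaluating $f_i$, $f_i'$ and $(f_i')^{-1}$. In the worst case it needs*

1. *$\Omega(n\log\log(n/\epsilon))$ evaluations if $F$ is known to be 1-regular;*
2. *$\Omega(n\log(n/\epsilon))$ evaluations if the $f_i$ are only known to be differentiable and strictly convex.*

Local convergence of Newton's method does not give Theorem 3. The equation for the multiplier can have order $n$ kinks and singularities, and they may crowd around the root at every scale. A binary search through them takes $\log n$ tests. In the quadratic case the resolved terms add up to one affine function, which makes later tests cheap. General nonlinear terms cannot be summarized exactly in this way.

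We therefore stop the search after $O(L)$ tests, when only a small fraction of the coordinates is unresolved. The other coordinates are collected into blocks, and each block is replaced by a linear model. A slow method is affordable on the resulting small problem, and on average each model must be recomputed only $O(L)$ times.

### 1.1 Related Work

The methods of [14] take $\log(\theta_{\max}/\epsilon)$ bisection steps, where $\epsilon$ is a tolerance on the multiplier and $\theta_{\max}$ depends on the data. For $\ell_{1,\infty}$ each step contains an inner bisection, which [14] counts as linear time. Nested root-finding was extended to $\ell_{1,q}$ in [9, 15]. Hochbaum [7] gave scaling algorithms for separable convex allocation with logarithmic dependence on $1/\epsilon$, together with lower bounds. Dong, Lee and Ye [5] solve convex programs of small treewidth, which include our problems, in nearly linear expected time. Their bound also contains a factor $\log(1/\epsilon)$.

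Exact methods exist for some Euclidean problems: linear time for $\ell_1$ [2], fast hierarchical proximity operators [8], and Condat's recent linear-time projection onto the $\ell_{1,\infty}$-ball [4]. They remain faster than our method in those cases. For general regular $F$, or general exponents, we know of no earlier worst-case bound with cost $o(\log(n/\epsilon))$ per coordinate.

Our pruning step follows the weighted-median searches of [6, 10, 4]. Combining a search on a geometric grid with Newton's method is due, for a single equation, to Ye [16]. The iteration of Section 3.4 is a form of inexact forward-backward splitting [3, 12]. The lower bound uses a resisting oracle in the manner of [11].

## 2 Reducing (GPO) and (GPP) to root-finding

Assume $y\ne0$. Flip signs and push all weights down to the coordinates. Then rescale $F$ and $x$ so that

$$y\ge0,\qquad \|x\|_\infty\le\|x\|\le\|x\|_1,\qquad F(0,y)=1,\qquad \gamma=1\ \text{ or }\ \lambda=1.$$

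These changes preserve regularity and accuracy. Clipping to $[0,y]$ increases neither $F$ nor the norm, so there is an optimum with $0\le x^*\le y$. Also $\|x^*\|\le1$; for (GPO) this follows by comparison with $x=0$. Hence $x_i^*\le b_i:=\min(y_i,1)$.

Put $\eta=\epsilon/(Cn^2)$ for a large absolute constant $C$. If $y_i\le2\eta$, we set $x_i=y_i$ and delete leaf $i$, together with any node left without children. If no leaf remains, this point is feasible and has objective value $O(n\eta)$, and we are done.

### 2.1 A curve for each coordinate

A *curve* is the graph of a continuous, piecewise $C^2$ map $\tau\mapsto\sigma$ on $\mathbb R$ whose *elasticity* $E=-d\sigma/d\tau$ lies between two positive constants. For a point $(\tau,\sigma)$ we write

$$t=e^\tau,\qquad\theta=e^\sigma,\qquad w=\tau+\sigma.$$

Here $t$ will be a primal value and $\theta$ its multiplier. For $a\in[0,1]$, the *$a$-coordinate* of the point is

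$$z=\tau-aw,\qquad\text{so that}\qquad dz/d\tau=1-a+aE>0. \tag{2.1}$$

Every real $z$ selects exactly one point of the curve. Consider a $C^2$ arc on which $z$ ranges over an interval $J$. We call it *$\kappa$-flat in $z$* if

$$|d\tau/dz|,\ \ |d\sigma/dz|,\ \ |d\ln E/dz|\ \le\ \kappa/|J|. \tag{2.2}$$

Sub-arcs of a $\kappa$-flat arc are $\kappa$-flat.

The curve of leaf $i$ is a slight modification of $\theta=-h_i'(t)$. Drop the index and let $r=(1-\eta)b$. On $[\eta,r]$ define

$$\vartheta(t)=\begin{cases}\eta-h'(t),&\text{if } h'(r)-h'(\eta)>\eta,\\ \eta(1+r-t)-h'(r),&\text{otherwise.}\end{cases} \tag{2.3}$$

In both cases $\vartheta\ge\eta$ and $|\vartheta+h'|\le2\eta$. Extend $\vartheta$ by

$$\vartheta(t)=\vartheta(\eta)\,\eta/t\quad(t<\eta),\qquad \vartheta(t)=\vartheta(r)\max\{(r/t)^{1/\eta},\ \eta^2r/t\}\quad(t>r). \tag{2.4}$$

Let $\Gamma_i$ be the set of points with $\theta=\vartheta_i(t)$.

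**Lemma 5.** *There is $R=\eta^{-O(1)}$, with $R\ge\eta^{-4}$, such that the following hold for $\Lambda=\ln R$.*

*(i) On $\Gamma_i$ we have $1/R\le E\le R$ and $\eta^4\le e^w\le2$.*

*(ii) For any constants $Q\ge1$ and $\kappa>0$, the part $|\tau|\le Q\Lambda$ of $\Gamma_i$ is cut by $O(\Lambda)$ points, called knots, into arcs that are $\kappa$-flat in $\tau$. The $j$-th knot is computable in $O(1)$ operations.*

*Proof.* Convexity gives $-th'(t)\le h(0)\le1$. So $\eta^2\le t\vartheta(t)\le2$ on $[\eta,r]$, and (2.4) gives the bound on $e^w$ everywhere.

On $[\eta,r]$ put $\rho=\min(t,b-t)$ and $u=\ln(t/(b-t))$. Then $dt/du\le\rho$, and $u$ ranges over an interval of length $O(\log(1/\eta))$. By (1.2), $|(\ln h'')'|\le2K/\rho$ on $[t,t+\rho/2]$. Since $h'\le0$,

$$-h'(t)\ge\int_t^{t+\rho/2}h''\ge\tfrac12e^{-K}\rho\,h''(t).$$

In both cases of (2.3) we therefore have $\rho|\vartheta'|=O(\vartheta)$ and $\rho|\vartheta''|=O(|\vartheta'|)$. As $E=t|\vartheta'|/\vartheta$, the $u$-derivatives of $\tau$, $\sigma$ and $\ln E$ are $O(1)$. Also $E=O(t/\rho)=O(1/\eta)$.

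By (2.3) there is a point with $|\vartheta'|\ge\eta$, and there $E\ge\eta^3/2$. Hence $|\ln E|=O(\log(1/\eta))$ on all of $[\eta,r]$. The rest of $\Gamma_i$ consists of three straight pieces, of elasticities $1$, $1/\eta$ and $1$. This proves (i).

For (ii), divide $[\eta,r]$ into $N$ parts of equal $u$-length. The function $\ln(d\tau/du)=\ln(1-t/b)$ is 1-Lipschitz in $u$. So each part is $O(\Lambda/N)$-flat in $\tau$ once $N\ge\Lambda$. On each straight piece, restricted to $|\tau|\le Q\Lambda$, both $\tau$ and $\sigma$ vary by $O(\Lambda)$. Divide these pieces into $N$ equal parts too, and take $N$ to be a large constant multiple of $\lceil\Lambda\rceil$. □

Note that $\log\Lambda=O(L)$.

### 2.2 A curve for each mixed-norm

Let $v$ be an internal node whose children $c$ carry curves, and put $a_v=1/p_v$. Given $z\in\mathbb R$, take on each child's curve the point whose $a_v$-coordinate is $z$, and set

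$$w_v=\ln\sum\nolimits_c e^{w_c},\qquad \tau_v=z+a_vw_v,\qquad\sigma_v=-z+(1-a_v)w_v. \tag{2.5}$$

These points form $\Gamma_v$. We call $z$ the *own coordinate* of $v$. The own coordinate of a leaf is $\tau$. A point of $\Gamma_v$ determines a point on the curve of every descendant, and we call this collection of points a *configuration*.

**Lemma 6.** *For arbitrary curves at the children, the following hold.*

*(i) $\Gamma_v$ is a curve, and $E_v$ is a convex combination of the $E_c$.*

*(ii) With $p_v^*$ the conjugate exponent, $t_v=\|(t_c)\|_{p_v}$, $\theta_v=\|(\theta_c)\|_{p_v^*}$ and $t_v\theta_v=\sum_ct_c\theta_c$.*

*(iii) Suppose that, as $z$ ranges over $J$, each child traces an arc that is $\kappa$-flat in some coordinate, where $\kappa\le1$. Then $v$ traces an arc that is $18\kappa$-flat in $z$.*

*Proof.* Write $a=a_v$ and $\pi_c=e^{w_c-w_v}$. Differentiating (2.5) gives $d\tau_v=\sum\pi_c\,d\tau_c$ and $d\sigma_v=\sum\pi_c\,d\sigma_c$. By (2.1),

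$$E_v=\frac{\sum_c\beta_cE_c}{\sum_c\beta_c},\qquad\beta_c=\frac{e^{w_c}}{1-a+aE_c}. \tag{2.6}$$

This proves (i). Part (ii) follows from $t_c=e^{z+aw_c}$ and $\theta_c=e^{-z+(1-a)w_c}$, also when $a\in\{0,1\}$.

For (iii), the derivative of one coordinate with respect to another has the form $(1-a+aE)/(1-a'+a'E)$. Its logarithm is 1-Lipschitz in $\ln E$, so it varies by at most $\kappa$ along a $\kappa$-flat arc. Each child's arc is therefore $3\kappa$-flat in $z$. The bounds for $\tau_v$ and $\sigma_v$ follow by averaging. The $z$-derivatives of $\ln\beta_c$ and $\ln(\beta_cE_c)$ are at most $|dw_c/dz|+|d\ln E_c/dz|\le9\kappa/|J|$ in absolute value. Now use (2.6). □

Starting from the curves $\Gamma_i$, every node satisfies

$$1/R\le E\le R,\qquad |w|\le\Lambda, \tag{2.7}$$

because $\eta^4\le e^w\le2n$.

### 2.3 Recovering the solution

**Lemma 7.** *Take the configuration whose root point has $\tau=0$ for (GPP), or $\sigma=0$ for (GPO). Let $\bar t_i$ be $t_i$ clipped to $[\eta,r_i]$, and let $\hat t_i\in[\eta,r_i]$ satisfy $|\hat t_i-\bar t_i|\le\eta^2$. Then the values $x_i=(1-2n\eta)\hat t_i$, together with the coordinates fixed earlier, form a feasible point of accuracy $\epsilon$.*

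*Proof.* Sums run over the remaining leaves, and the vector $t$ is padded with zeros. Every coordinate satisfies $x_i\le(1-2n\eta)t_i+2\eta$, so

$$\|x\|\le(1-2n\eta)\|t\|+2n\eta. \tag{2.8}$$

By Lemma 6(ii), $\|t\|=1$ for (GPP), so $x$ is feasible. For (GPO), $\|t\|=\sum t_i\theta_i\le2n$.

Define the convex functions $\tilde h_i(t)=h_i(r_i)+\int_t^{r_i}\vartheta_i$. On $[\eta,r_i]$ we have $|\tilde h_i-h_i|\le2\eta$. By (2.4), $\int_{r_i}^{2n}\vartheta_i=O(\eta)$. Since $\tilde h_i$ is decreasing, it follows that $h_i(\bar t_i)\le\tilde h_i(t_i)+O(\eta)$. Each $h_i$ is convex, is $1/\eta$-Lipschitz on $[\eta,r_i]$, and $\sum h_i(0)\le1$. Thus

$$F(x,y)\le\sum\tilde h_i(t_i)+O(n\eta). \tag{2.9}$$

On the remaining leaves put $x_i'=\max\{\eta,(1-n\eta)x_i^*\}\in[\eta,r_i]$. Then

$$\|x'\|\le(1-n\eta)\|x^*\|+n\eta\le1,\qquad\sum\tilde h_i(x_i')\le F(x^*,y)+O(n\eta).$$

Let $\theta_0$ be the root's multiplier. Convexity, Lemma 6(ii) and Hölder's inequality give

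$$\sum\tilde h_i(x_i')\ge\sum\tilde h_i(t_i)+\sum\theta_i(t_i-x_i')\ge\sum\tilde h_i(t_i)+\theta_0(\|t\|-\|x'\|).$$

For (GPP) the last term is nonnegative, and for (GPO) we have $\theta_0=1$. With (2.8) and (2.9), the objective error is $O(n\eta)$ in both cases. The constant is absolute, so the error is at most $\epsilon/n$ for large $C$. □

## 3 Efficiently solving (GPO) and (GPP)

Both problems now reduce to the following task.

> LOCATE$(v,a,\xi)$: find the point of $\Gamma_v$ whose $a$-coordinate is $\xi$.

**Lemma 8.** *Let $v$ have height $d\le D$ and $m$ leaves, let $q\ge1$ be a constant, and let $|\xi|\le q\Lambda$. Then LOCATE$(v,a,\xi)$ can be solved with error $R^{-q}$ in $O(mL^{d+1})$ operations. If $d\ge1$ and the leaves satisfy the extra condition of Theorem 3, then $O(mL^d)$ operations suffice.*

We prove this by induction on $d$, for all constants $q$ at once. Algorithm 1 gives the outline.

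> **Input:** node $v$ of height $d$ with $m$ leaves; $a\in[0,1]$; $\xi$
> **Output:** the point of $\Gamma_v$ with $a$-coordinate $\xi$
>
> 1. $J\leftarrow[\xi-2\Lambda,\xi+2\Lambda]$; declare all knots below $v$ live.
> 2. **while** more than $m/\Lambda^{d+2}$ knots are live: choose a pivot and test it; either return it, or update $J$ and discard knots.
> 3. **if** no knot is live: run Newton's method on $J$.
> 4. **else:** iterate on the reduced tree of Section 3.4.
>
> **Algorithm 1:** LOCATE.

### 3.1 Precision and basic operations

A positive number is *moderate* if it lies between $R^{-O(1)}$ and $R^{O(1)}$. An error is *negligible* if it can be made smaller than any prescribed moderate number by raising the constant $q$ in subroutine calls. The recursion has depth at most $D+1$, so all these constants remain bounded.

By (2.1) and (2.7), every $a$-coordinate of every node in a configuration is an increasing function of the own coordinate $z$ of $v$, with moderate derivative. Let $G(z)$ be the $a$-coordinate of $v$'s point, minus $\xi$. We seek the root $z^*$ of $G$. Since $|w|\le\Lambda$, we have $|z^*-\xi|\le\Lambda$. Fix a moderate $\nu\le1$ so small that knowing $z^*$ to within $4\nu$ suffices.

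A *pass* computes the configuration below $v$ for a given $z$. It works from the top down and calls LOCATE once for each proper descendant. Its error is negligible. If $v$ is a leaf, a pass is one evaluation of $\vartheta$. By induction a pass costs $O(mP)$, where $P=L^d$, or $P=L^{d-1}$ under the extra condition. **It suffices to show that Algorithm 1 costs $O(mPL)$.**

On a flat arc of moderate length, second derivatives are at most $R^{O(1)}$. A divided difference of two passes then gives first derivatives with negligible error.

We also need two facts about auxiliary trees of height at most $d$. Suppose their leaf curves have moderate elasticities, pass within $R^{O(1)}$ of the origin, and can be evaluated in $O(1)$ operations. By (2.5) and Lemma 6(i), the first two properties hold at every node.

* **Stability.** Shifting each leaf curve horizontally by at most $\delta$ moves the answer to LOCATE by at most $R^{O(1)}\delta$. Indeed, at a fixed own coordinate the children's points move by at most a moderate multiple of the displacement of their curves. The map (2.5) is Lipschitz, so the claim follows level by level.
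* **Nested bisection.** If the tree has $m'$ nodes, LOCATE and its configuration can be computed with negligible error in $O(m'\Lambda^{d+1})$ operations. Each of the $d+1$ levels bisects an interval of length $R^{O(1)}$ for $O(\Lambda)$ steps. A computed sign can be wrong only at negligible distance from the root.

### 3.2 Discarding knots

Put $\kappa=1/100$. While $|z-\xi|\le2\Lambda+1$, all leaves have $|\tau|\le Q\Lambda$ for some constant $Q$, by (2.5) and (2.7). Take the knots of Lemma 5 for this $Q$, with flatness $18^{-D}\kappa$. The *position* of a knot is the value of $z$ at which its leaf passes through it.

We maintain a bracket $J=[z^-,z^+]$ such that

$$z^-+\nu\le z^*\le z^+-\nu,\quad\text{and every discarded knot has position at distance}\ge\nu/2\text{ from }J. \tag{3.1}$$

The live knots of each leaf are consecutive, so two indices describe them.

**Lemma 9.** *In $O(mP)$ operations we can either find $z^*$ to within $4\nu$, or discard at least a $2^{-d-1}$ fraction of the live knots while maintaining (3.1).*

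*Proof.* Working upwards, we give every node with live knots below it a *pivot* on its curve, a *lower set* of knots and an *upper set*.

At a leaf, the pivot is the median live knot. The two sets are the live knots up to it and from it on, inclusively.

At an internal node $u$, compute the $a_u$-coordinates of the children's pivots. Take their median, weighted by the numbers of live knots; this takes linear time using selection [1]. The pivot of $u$ is the point with this own coordinate, and one call to LOCATE per child computes it. The lower set of $u$ is the union of the lower sets of the children whose pivot coordinate is at most the median. The upper set is defined symmetrically.

By induction, each set at $v$ contains at least a $2^{-d-1}$ fraction of the live knots. Let $\hat z$ be the own coordinate of $v$'s pivot. Each level adds only a negligible error to the positions. So knots in the lower set have position at most $\hat z+\nu/2$, and those in the upper set have position at least $\hat z-\nu/2$.

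Evaluate $G(\hat z\pm3\nu)$ with error less than $\nu\inf G'$.

* If the computed $G(\hat z+3\nu)$ is negative, then $z^*\ge\hat z+2\nu$. Set $z^-\leftarrow\max(z^-,\hat z+\nu)$ and discard the lower set.
* If the computed $G(\hat z-3\nu)$ is positive, act symmetrically.
* Otherwise $|z^*-\hat z|\le4\nu$.

Each proper descendant receives $O(1)$ calls to LOCATE, all with arguments of size $O(\Lambda)$. □

There are $O(m\Lambda)$ knots at the start. Step 2 of Algorithm 1 therefore ends after $O(\log\Lambda)=O(L)$ rounds.

### 3.3 Finishing when no knot is live

In this case Lemma 6(iii) shows that $\Gamma_v$ is $\kappa$-flat over $J$. Hence $|(\ln G')'|\le\kappa/|J|$. By the mean value theorem, a Newton step from $z\in J$, clipped to $J$, gives

$$|z^{\rm new}-z^*|\le2\kappa\,|z-z^*|^2/|J|+\text{a negligible error}.$$

The length $|J|$ is moderate by (3.1). So $O(\log\Lambda)$ steps reach error $\nu$, and each step uses $O(1)$ passes.

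A leaf has $m=1$, so it always ends in this case unless Lemma 9 has already found $z^*$. This proves Lemma 8 for $d=0$. Under the extra condition of Theorem 3, a leaf receives only calls with $a=0$, or with $a=1$ and an available inverse. By (2.3) and (2.4), such calls cost $O(1)$.

### 3.4 Finishing when a few knots are live

Call a node *open* if some leaf in its subtree has a live knot. At each open internal node, gather the children that are not open, if there are any, under a new node with the same exponent. We call the new node a *block*. By (2.5), this changes no existing curve.

The open nodes, with the blocks attached as leaves, form the *reduced tree*. It has height at most $d$ and $O(m/\Lambda^{d+2})$ nodes. Let block $j$ contain $m_j$ original leaves. A pass below block $j$ costs $O(m_jP)$.

**Linear models.** Two passes at $z^\pm$ give an interval for the own coordinate of each block. By the margins in (3.1), this interval has moderate length and contains the block's coordinate in the true solution. No leaf of the block meets a knot over it, so the block's arc is $\kappa$-flat.

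Let $a_j$ be the block's reciprocal exponent. Compute the elasticity $\bar E_j$ and the value $\bar w_j$ of $w$ at the midpoint of the interval. Let $u$ be the own coordinate divided by $1-a_j+a_j\bar E_j$. It ranges over an interval $U_j$ of length $\ell_j$, and has value $u_j^*$ in the true solution. On the block's arc define

$$\phi_j(u)=\tau+\sigma/\bar E_j.$$

Along the arc, both $E/\bar E_j$ and $d\tau/du$ lie in $[e^{-\kappa},e^{\kappa}]$, and $\phi_j'=(1-E/\bar E_j)\,d\tau/du$. Flatness now gives

$$\ell_j\le1,\qquad\bar E_j\ell_j\le1,\qquad|\phi_j'|\le2\kappa,\qquad|\phi_j''|\le2\kappa/\ell_j. \tag{3.2}$$

Given numbers $c_j$, the *model problem* is LOCATE$(v,a,\xi)$ on the reduced tree, with the curve of block $j$ replaced by the line

$$\tau+\sigma/\bar E_j=c_j.$$

Put $\chi_j=c_j-\phi_j(u_j^*)$. If $\chi=0$, the true configuration solves the model problem. We measure errors by

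$$\|\chi\|_\omega^2=\sum\nolimits_j\omega_j^2\chi_j^2,\qquad\omega_j^2=e^{\bar w_j}\bar E_j.$$

The weights $\omega_j$ are moderate by (2.7).

**Lemma 10.** *Suppose $|\chi_j|\le\ell_j$ for all $j$. Let $\hat u_j$ be the value of $u$ at block $j$ in the model solution, clipped to $U_j$. Then $\|\hat u-u^*\|_\omega\le7\|\chi\|_\omega$.*

*Proof.* Let $\Delta$ denote the model solution minus the true solution. At an internal node, expand $\Delta t\,\Delta\theta$. Apply Lemma 6(ii) to the two pure terms and Hölder's inequality to the two mixed terms. This gives

$$\Delta t\,\Delta\theta\le\sum\nolimits_c\Delta t_c\,\Delta\theta_c.$$

At $v$, both points have $a$-coordinate $\xi$. Thus $\Delta\tau=a\Delta w$ and $\Delta\sigma=(1-a)\Delta w$, so $\Delta t\,\Delta\theta\ge0$. At an open leaf, both points lie on one decreasing curve, so $\Delta t\,\Delta\theta\le0$. Summing down the tree yields

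$$\sum\nolimits_j e^{w_j^*}Z_j\ge0,\qquad Z_j=(e^{\Delta\tau_j}-1)(e^{\Delta\sigma_j}-1). \tag{3.3}$$

Fix a block and drop its index. Write $X=\Delta\tau$ and $\delta=|\hat u-u^*|$. Then $\Delta\sigma=\bar E(\chi-X)$, and the unclipped change in $u$ differs from $X$ by at most $|\chi|$. So $\delta\le\min(\ell,|X|+|\chi|)$.

*Case (i): $|X|\le2|\chi|$.* Here $\delta\le3|\chi|$. The product $Z$ is positive only if $X$ lies between $0$ and $\chi$. In that event both exponents have absolute value at most 1, by (3.2). Hence $Z\le4\bar E|X||\chi-X|\le\bar E\chi^2$.

*Case (ii): $|X|>2|\chi|$.* The exponents have opposite signs, $|X|\ge2\delta/3$, and $|\chi-X|\ge\delta/3$. Using $|e^x-1|\ge\frac12\min(|x|,1)$ and (3.2), we get $Z\le-\bar E\delta^2/18$.

In both cases $Z\le\bar E(2\chi^2-\delta^2/18)$. Substitute this into (3.3) and use $|w_j^*-\bar w_j|\le2\kappa$. The claim follows, since $6e^{2\kappa}<7$. □

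**The iteration.** For each block we store the tangent line of $\phi_j$ at a point $\bar u_j$, initially the midpoint of $U_j$. We start with $c_j=\phi_j(\bar u_j)$, and set

$$\rho_k=2^{-k}\|\ell\|_\omega,\qquad\zeta_{jk}=\frac{\rho_k}{4\omega_j}\sqrt{m_j/m}.$$

Step $k=0,1,\dots$ does the following.

1. Solve the model problem by nested bisection, obtaining the $\hat u_j$.
2. For each $j$ with $(\hat u_j-\bar u_j)^2>\ell_j\zeta_{jk}$, *refresh* block $j$: set $\bar u_j\leftarrow\hat u_j$ and recompute the tangent.
3. Set each $c_j$ to the value of the stored tangent at $\hat u_j$.

**Lemma 11.** *After $O(\Lambda)$ steps the model solution answers LOCATE with error $R^{-q}$. These steps cost $O(mPL)$ in total.*

*Proof.* For $k=O(\Lambda)$ all the $\zeta_{jk}$ are moderate. We make every numerical error small relative to them and to the $\ell_j$.

We claim that $|\chi_j|\le\ell_j$ and $\|\chi\|_\omega\le\rho_k$ at the start of step $k$. For $k=0$ this follows from (3.2). On $U_j$, any tangent of $\phi_j$ is within $4\kappa\ell_j$ of $\phi_j(u_j^*)$, so the first bound persists. By (3.2) and the refresh rule, the new $c_j$ is within $\zeta_{jk}$ of $\phi_j(\hat u_j)$. Lemma 10, with room for numerical error, gives $\|\hat u-u^*\|_\omega\le8\rho_k$. Hence

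$$\|\chi^{\rm new}\|_\omega\le2\kappa\cdot8\rho_k+\rho_k/4\le\rho_{k+1}.$$

This proves the claim. The weights are moderate, so by stability $O(\Lambda)$ steps suffice. Apart from refreshes, these steps cost

$$O\big(\Lambda\cdot(m/\Lambda^{d+2})\cdot\Lambda^{d+1}\big)=O(m).$$

It remains to count refreshes. Call step $k$ *bad for $j$* if $|\hat u_j-u_j^*|>\Lambda\zeta_{jk}$, and *good* otherwise. In a bad step, block $j$ contributes more than $\Lambda^2\rho_k^2m_j/(16m)$ to $\|\hat u-u^*\|_\omega^2$. So the blocks for which a given step is bad contain $O(m/\Lambda^2)$ leaves in total. If $B_j$ is the number of bad steps for $j$, then

$$\sum\nolimits_jm_jB_j=O(m/\Lambda). \tag{3.4}$$

Fix $j$ and put $\mu_k=\log_2(\ell_j/\zeta_{jk})$. Then $\mu_k=\mu_0+k=O(\Lambda)$, and a refresh at step $k$ requires $\mu_k>0$. Suppose two consecutive refreshes occur at good steps $k<k'$. Their base points are within $2\Lambda\zeta_{jk}$ of each other. The refresh rule gives $(2\Lambda\zeta_{jk})^2>\ell_j\zeta_{jk'}$, that is,

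$$\mu_{k'}>2\mu_k-2\log_2(2\Lambda).$$

Only $O(\log\Lambda)$ steps have $0<\mu_k<4\log_2(2\Lambda)$. Beyond this range, every such pair of refreshes multiplies $\mu$ by at least $3/2$, which can happen $O(\log\Lambda)$ times. Each bad step belongs to at most two consecutive pairs. Thus block $j$ is refreshed $O(L+B_j)$ times, at cost $O(m_jP)$ each. By (3.4), the total is $O(mPL)$. □

**Complexity.** Step 2 of Algorithm 1 and either finishing step each cost $O(mPL)$. This proves Lemma 8. To prove Theorem 3, call LOCATE at the root with $\xi=0$, using $a=0$ for (GPP) and $a=1$ for (GPO). One further pass gives the leaf values with negligible error, and Lemma 7 gives the solution. □

### 3.5 Implication for the Euclidean case

The function $F=\frac12\|x-y\|_2^2$ is 0-regular. By strong convexity, accuracy $\epsilon=\delta^2$ gives $\|x-x^*\|_2\le\delta\|y\|_\infty$. So the Euclidean projection onto any $\ell_{p,q}$-ball can be computed to this distance in

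$$O\big(n(\log\log(16n/\delta))^3\big)$$

operations. The constant is absolute. In particular, it does not deteriorate as $p$ or $q$ approaches $1$ or $\infty$.

## 4 Lower bounds

*Proof of Theorem 4.* Let $y=(1,\dots,1)$. We use smooth functions $g_i$ with $-g_i'\in[\frac12,\frac32]$ and $\int_0^1g_i=\frac12$ that equal $1-u$ outside $(\frac14,\frac34)$. Let $c$ solve $\sum_ig_i(c)=n/2$.

* For $\ell_\infty$-GPO take $f_i(x,1)=\int_x^1g_i$ and $\lambda=n/2$. The solution is $x_i^*=c$.
* For $\ell_1$-GPP take $f_i(x,1)=\int_x^1g_i^{-1}$ and $\gamma=n/2$. The solution is $x_i^*=g_i(c)$.

In both cases $f_i''\ge\frac12$ and $F(0,y)=n/2$. Moreover, $F$ is 1-regular if $|g_i''|\le\frac12$. Every query concerns one index $i$ and one point $(u,g_i(u))$ of the graph of $g_i$. Its answer is determined by that point and $\int_0^ug_i$.

Fix a smooth $\psi$ with support in $(-1,1)$ and integral zero, equal to 1 on $[-\frac12,\frac12]$. Start with $g_i(u)=1-u$, $c_0=\frac12$ and $\delta_0=\frac14$. At the start of phase $k$ we maintain, for $I_k=(c_k-\delta_k,c_k+\delta_k)$, that:

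* every $g_i$ has slope $-1$ on $I_k$;
* $\sum_ig_i(c_k)=n/2$;
* at most $n/4$ earlier queries have $u\in I_k$.

Answer the next $n/4$ queries using the current functions. Then choose $n/2$ indices that have no query in $I_k$, and add to each of their functions

$$\pm A_k\,\psi\big((u-c_k)/\delta_k\big),$$

with a common sign. Here $A_k=\beta\delta_k^2$ for part 1 and $A_k=\beta\delta_k$ for part 2, where $\beta>0$ is a small absolute constant.

No earlier answer changes, and the root moves to $c_{k+1}=c_k\pm A_k/2$. Put $\delta_{k+1}=A_k/2$. The two possible intervals $I_{k+1}$ are disjoint and lie where the added function is constant. One of them contains at most $n/4$ queries, and we choose its sign.

The derivatives of the functions added in different phases have disjoint supports. For small $\beta$ the bounds on $g_i'$ therefore persist, and in part 1 so does $|g_i''|\le\frac12$.

Suppose the algorithm stops in phase $k$. Both signs are consistent with its queries, and the two solutions differ by $A_k$ in every coordinate. By strong convexity, its objective error is at least $nA_k^2/16$ for one of them. Accuracy $\epsilon$ thus forces $A_k^2\le8\epsilon/n$.

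Now $\log(1/A_k)$ is $O(2^k)$ in part 1 and $O(k+1)$ in part 2. The algorithm has made at least $kn/4$ queries, which proves both bounds. □

## 5 Further extensions

Our analysis leaves the following questions open.

1. Can the method be made practical? Its constants grow quickly with $D$, and we have run no experiments.
2. What is the right power of $L$ for $D\ge2$? For $\ell_{1,\infty}$-GPP our bounds place it between 1 and 2.
3. Do similar bounds hold for trees of unbounded depth, or for overlapping groups?

## 6 Conclusions

For general distance-like functions, deterministic black-box methods cannot avoid the logarithmic cost per coordinate of bisection. For regular functions and nested norms of fixed depth, this cost falls to a power of $\log\log(n/\epsilon)$, uniformly in the data, the weights and the exponents of the norm. For $\ell_\infty$-GPO, and for $\ell_1$-GPP with unit-cost inversion, the deterministic complexity on regular functions is $\Theta(n\log\log(n/\epsilon))$.
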